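# Step or ramp? The detection boundary for abrupt changes in single-trial firing rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A firing rate that rises smoothly in the average over trials may rise smoothly in every trial, or it may jump at a time that varies between trials. We find how large a jump must be for spike trains to tell these apart, when neither is given a parametric form.

Formally, $m$ cells are recorded in $n$ independent trials. Within a trial they are independent Poisson processes given a common random rate, which lies between two known positive constants. Under the null hypothesis the rate is Hölder continuous, with a known constant and a known exponent $\alpha\le1$. Under the alternative, a jump of size at least $\delta$ is added to such a rate in every trial, at an unobserved time away from the ends of the window. The laws are otherwise arbitrary.

We determine the smallest detectable $\delta$ up to constant factors, provided $\log n/\log m$ stays away from $\gamma^*=(\alpha+1)/\{\alpha(2\alpha+1)\}$. For fixed $m$ it is $n^{-1/10}$ if $\alpha=1$ and $n^{-1/28}$ if $\alpha=1/2$. Above $\gamma^*$ the boundary is attained by counting near coincidences of $p$ spikes, and the best $p$ grows without bound as $\gamma^*$ is approached. Below $\gamma^*$ the boundary is $(\log m/m)^{\alpha/(2\alpha+1)}$, so that $n$ trials improve on a single trial by at most a constant factor.

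**Keywords:** Peri-stimulus time histogram, random change point, Cox process, minimax testing, power variation, moment matching.

## 1 Introduction

Many neurons show a slow rise in the peri-stimulus time histogram (PSTH). The rate may indeed rise slowly in each trial, or it may jump after a random delay. Ritov, Raz and Bergman (2002) assumed the second mechanism, with a constant rate on each side of the jump. They showed that the distribution of the delay can be estimated at the optimal rate $n^{-1/3}$, and they tested a change against no change. They left open the harder problem of testing an abrupt change against a gradual one.

This question later became the subject of a dispute about decision making. Latimer et al. (2015) compared a stepping model with a diffusion model for parietal neurons and favored steps. Zylberberg and Shadlen (2016) objected to the form of the diffusion model. Zhao and Kording (2018) argued that both models omit fluctuations of the baseline, and Zoltowski et al. (2019) found that the verdict shifts when the models are enlarged. It is therefore natural to ask what the spikes can decide without such models.

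Technically, we call a rate gradual if it is a random Hölder function with exponent $\alpha\in(0,1]$ and a given constant. We call it abrupt if it is such a function plus a jump of size at least $\delta$, at a random time in the middle half of the window. Rates are bounded above and away from zero. We observe $m$ conditionally Poisson cells that share the rate, in each of $n$ trials.

Let $\gamma^*=(\alpha+1)/\{\alpha(2\alpha+1)\}$. Our main result is that the smallest detectable jump has order

$$
\rho=\begin{cases}\displaystyle\min_p\,(nm^p)^{-1/\kappa_p}&\text{if }n\ge m^\gamma\text{ for a fixed }\gamma>\gamma^*,\\[2mm]
(\log m/m)^{\alpha/(2\alpha+1)}&\text{if }n\le m^\gamma\text{ for a fixed }\gamma<\gamma^*,\end{cases}
\qquad \kappa_p=\frac{p\{(2\alpha+1)p-1\}}{p\alpha-1}. \tag{1.1}
$$

The minimum is over the integers $p>1/\alpha$ when the direction of the jump is known, and over the even ones when it is not. The main difficulty is the lower bound. It requires a continuous random rate that imitates a jump in its correlations of many orders, on many time scales at once.

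Jump detection in a single record has been studied for a long time. The scan that gives the upper bound in the second line of (1.1) is classical; see Wang (1995) for Gaussian noise. Fromont, Grela and Le Guével (2021) obtained minimax tests for a piecewise constant Poisson intensity. Brandenberger, Mossel and Sridhar (2025) found detection limits for jumps on an unknown smooth background, in one record of high intensity. For replicated point processes, Bigot et al. (2013) estimated a common intensity from randomly shifted copies, and Cadre, Massiot and Truquet (2016) tested whether the intensity is random at all. We know of no earlier detection boundary for unaligned jumps in replicated records with a random background.

Our tests adapt the power variations that are used to find jumps in asset prices; see Aït-Sahalia and Jacod (2009) and, with a correction for noise, Aït-Sahalia, Jacod and Li (2012). The lower bound builds on the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Kania et al. (2025). Those papers match moments of scalar variables, whereas we must match moments of random paths. Bounding a divergence by moment tensors is familiar from multi-reference alignment (Bandeira, Rigollet and Weed, 2017).

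## 2 Methods

No recordings are analyzed in this paper. The experiment we have in mind is a repeated task. Each trial is cut to a window aligned on an external event, and the window is rescaled to $[0,1]$.

In every trial we record $m\ge1$ cells that follow the same unobserved rate. Given that rate, they fire as independent Poisson processes. The superposition of their spike trains is then sufficient, so we keep one pooled train for each trial. The case $m=1$ is a single-unit recording.

## 3 Results

### 3.1 The model

Fix $0<a<b$, $L>0$ and $0<\alpha\le1$. Let $\mathcal H$ be the set of functions $Y$ on $[0,1]$ with $|Y(t)-Y(s)|\le L|t-s|^\alpha$.

The rates $\lambda_1,\dots,\lambda_n$ are independent copies of a random function $\lambda$ with values in $[a,b]$. Given the rates, we observe independent Poisson processes with intensities $m\lambda_1,\dots,m\lambda_n$. The hypotheses are

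$$H_0:\ \lambda\in\mathcal H,$$
$$H_1(\delta):\ \lambda(t)=Y(t)+Z\,\mathbb 1(t\ge T),\qquad Y\in\mathcal H,\quad T\in[1/4,3/4],$$

each holding with probability one. We consider two alternative assumptions on the jump:

**[A1]** $Z\ge\delta$.

**[A2]** $|Z|\ge\delta$.

The law of $\lambda$ under $H_0$ and the joint law of $(Y,Z,T)$ under $H_1(\delta)$ are otherwise unrestricted. In particular, the baseline and the size of the jump may vary between trials and may depend on $T$.

The minimax sum of errors, over all tests $\phi$, is

$$\mathcal R(\delta)=\inf_\phi\Big\{\sup_{H_0}\mathrm E\,\phi+\sup_{H_1(\delta)}\mathrm E(1-\phi)\Big\}.$$

Let $\mathcal P$ be the set of integers $p>1/\alpha$ under A1, and the set of even integers $p>1/\alpha$ under A2. Write $\rho_p=(nm^p)^{-1/\kappa_p}$.

### 3.2 The algorithms

Divide the window into $1/h$ bins of length $h$. Let $X_{ik}$ be the count in bin $k$ of trial $i$, and write $(x)_r=x(x-1)\cdots(x-r+1)$.

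**Algorithm 1** (coincidences of order $p\in\mathcal P$):

1. Set $1/h=\lceil(nm^p)^{1/\{(2\alpha+1)p-1\}}\rceil$.
2. For each trial $i$ and each $1\le k\le1/h-2$, compute
$$U_{ik}=(mh)^{-p}\sum_{r=0}^p(-1)^{p-r}\binom pr(X_{i,k+2})_r\,(X_{ik})_{p-r}.$$
3. Reject $H_0$ if $S_p=\sum_{i,k}U_{ik}$ exceeds a large constant times $n\rho_p^p$.

The variable $U_{ik}$ is an unbiased estimator of the $p$-th power of the change in rate across one bin. A jump contributes about $\delta^p$ per trial, wherever it falls. A gradual rate contributes at most about $h^{p\alpha-1}$. The test never estimates the change points.

**Algorithm 2** (scan of one trial):

1. Set $1/h=\lceil(m/\log m)^{1/(2\alpha+1)}\rceil$.
2. Reject $H_0$ if $\max_k|X_{1,k+2}-X_{1k}|/(mh)$ exceeds a large constant times $h^\alpha$.

### 3.3 Examples

#### 3.3.1 One cell and ramps of bounded slope

Let $\alpha=1$ and let $m$ be fixed. The smallest exponent is $\kappa_2=10$. The boundary is $n^{-1/10}$, and it is attained with pairs of spikes. Under A1 it is unchanged if all rates are known to be nondecreasing. If the jump times were observed, the realigned PSTH would detect upward jumps of order $n^{-1/3}$, so the jitter is very costly.

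#### 3.3.2 One cell and rates as rough as a diffusion

Let $\alpha=1/2$ and let $m$ be fixed. Now $\kappa_3=30$, $\kappa_4=28$ and $\kappa_5=30$, and $\kappa_p$ increases thereafter. The boundary is $n^{-1/28}$, and it is attained with quadruples of spikes. The same test is valid for diffusions in $[a,b]$ with given bounds on their drift and volatility.

Variances and correlations of counts can distinguish particular models, as in Churchland et al. (2011). They cannot separate the present hypotheses. A small step with uniform jitter has exactly the same mean and covariance as a rate that satisfies $H_0$ (Corollary A.6).

#### 3.3.3 Many cells

Take $\alpha=1$, assumption A1, and $m\asymp n^\beta$. Formula (1.1) gives the following.

| Range of $\beta$ | Test | Boundary |
|---|---|---|
| $0\le\beta\le1/3$ | $p=2$ | $(nm^2)^{-1/10}$ |
| $1/3\le\beta\le2/3$ | $p=3$ | $(nm^3)^{-1/12}$ |
| $2/3\le\beta\le17/20$ | $p=4$ | $(nm^4)^{-3/44}$ |
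| $\vdots$ | $\vdots$ | $\vdots$ |
| $\beta>3/2$ | scan of one trial | $(\log m/m)^{1/3}$ |

There are infinitely many transitions, and they accumulate at $\beta=3/2$. Repeating the task starts to improve the exponent at about $m^{2/3}$ trials. For $\alpha=1/2$ this happens at about $m^{3/2}$ trials.

#### 3.3.4 Constant rates before and after the change

In the model of Ritov et al. (2002) the rate is constant before and after the change. There one can ask how fast a monotone ramp of fixed height can be and still be told from a step. For fixed $m$, with the jitter and the two levels unknown, the critical duration is $n^{-1/3}$ (Theorem A.7).

### 3.4 Mathematical background

The formal statement of (1.1) is Theorem A.1. The upper bound is a variance calculation. The lower bound has three steps.

First, we split each moment of a randomly placed jump into two parts. One is a combination of products of Hölder functions with controlled weights, and the other is small in $L_2$. Second, a separation argument turns this splitting into probability laws on a short block of time. A background that occasionally contains a jump is thereby matched by a background that never does. Third, we join the blocks so that every trial has exactly one jump under the alternative and none under the null.

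## 4 Discussion

Steps can be distinguished from gradual changes without a parametric model for either. The price is high when few cells are recorded. Detecting a jump of size $\delta$ takes order $\delta^{-10}$ trials against ramps of bounded slope, and order $\delta^{-28}$ trials against Hölder-$1/2$ fluctuations. A procedure that is reliable with a smaller order of trials must be using further assumptions.

Cells and trials are not interchangeable. In the first regime of (1.1), doubling the number of cells is worth $2^p$ times as many trials. In the second regime, more trials do not change the order of the boundary at all. This supports addressing the question through simultaneous recordings, as in Steinemann et al. (2023).

The results have limits. They are asymptotic, and we have not computed the constants. When $\log n/\log m\to\gamma^*$ we obtain only the exponent of the boundary. A bound on the roughness must be supplied, since a sufficiently steep ramp imitates any step. Refractoriness and synchrony beyond the common rate are excluded, and they would affect coincidence counts at short lags. Finally, the lower bound for $\alpha=1/2$ concerns the whole roughness class. We do not claim that $n^{-1/28}$ is optimal if the background is known to be an Itô process.

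## A Appendix: Mathematical background

### A.1 The detection boundary

**Theorem A.1** *Consider the model of Section 3.1, under A1 or A2, along a sequence with $nm\to\infty$. Suppose that one of the following holds.*

*(i) $n\ge m^\gamma$ for a fixed $\gamma>\gamma^*$. In this case let $\rho=\min_{p\in\mathcal P}\rho_p$.*

*(ii) $n\le m^\gamma$ for a fixed $\gamma<\gamma^*$. In this case let $\rho=(\log m/m)^{\alpha/(2\alpha+1)}$.*

*For every $\eta\in(0,1)$ there are $0<c<C<\infty$, depending only on $a,b,L,\alpha,\gamma,\eta$, such that*

$$\limsup\mathcal R(C\rho)\le\eta,\qquad\liminf\mathcal R(c\rho)\ge1-\eta .$$

The proof is completed in Section A.4. Throughout, $C$ denotes a constant that may change from line to line, and $\|\cdot\|$ is the $L_2$ norm.

We first record some arithmetic. Put $e_p=1+(p+1)/(p\alpha-1)$. Then

$$\alpha\kappa_p=(2\alpha+1)p+e_p,\qquad e_p\downarrow1+1/\alpha=(2\alpha+1)\gamma^*\quad\text{as }p\to\infty, \tag{A.1}$$

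and therefore

$$\log\big(m\rho_p^{2+1/\alpha}\big)=\frac{e_p\log m-(2\alpha+1)\log n}{(2\alpha+1)p+e_p}. \tag{A.2}$$

The right side is always at least $-p^{-1}\log n$. In case (i), choose $p\in\mathcal P$ with $e_p<(2\alpha+1)\gamma$. For this $p$ the right side is at most $-c_0\log n$, with $c_0>0$. Hence the minimum that defines $\rho$ is attained at some $2\le p\le1/c_0$, and

$$n^{-1/2-1/\gamma}\le\rho^{2+1/\alpha}\le m\rho^{2+1/\alpha}\le n^{-c_0}. \tag{A.3}$$

### A.2 Simple tests and the upper bound

**Proposition A.2** *Fix $p\in\mathcal P$ and $\eta>0$. With a suitable threshold and a large constant $C$, Algorithm 1 has sum of errors at most $\eta$ against $H_1(C\rho_p)$ for all large $nm$. The same holds for Algorithm 2 against $H_1\big(C(\log m/m)^{\alpha/(2\alpha+1)}\big)$ for all large $m$.*

*Proof.* We condition on the rates. Let

$$\theta_{ik}=h^{-1}\int_{(k-1)h}^{kh}\{\lambda_i(t+2h)-\lambda_i(t)\}\,dt=y_{ik}+z_{ik},$$

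where $y_{ik}$ comes from the Hölder part and $z_{ik}$ from the jump. Then $|y_{ik}|\le2Lh^\alpha$, and $z_{ik}$ lies between $0$ and $Z_i$. In each trial, $z_{ik}\ne0$ for at most three values of $k$. If $h\le1/5$, then $z_{ik}=Z_i$ for at least one value.

The variable $U_{ik}$ is the $p$-th derivative at zero of

$$\Psi(x)=\Big(1+\frac x{mh}\Big)^{X_{i,k+2}}\Big(1-\frac x{mh}\Big)^{X_{ik}}.$$

The Poisson generating function gives

$$\mathrm E\Psi(x)=e^{x\theta_{ik}},\qquad\mathrm E\Psi(x)\Psi(x')=e^{(x+x')\theta_{ik}+xx'v_{ik}},$$

where $v_{ik}=(mh)^{-2}\mathrm E(X_{ik}+X_{i,k+2})\le v:=2b/(mh)$. Thus $\mathrm EU_{ik}=\theta_{ik}^p$ and

$$\operatorname{Var}U_{ik}=\sum_{r=1}^p\binom pr^2r!\,v_{ik}^r\,\theta_{ik}^{2p-2r}\le C\big(v^p+v\,\theta_{ik}^{2p-2}\big).$$

Let $\tau=n\rho_p^p$ and $W=\sum_i|Z_i|^p$, with $W=0$ under $H_0$. The choice of $h$ gives $nh^{p\alpha-1}\asymp\tau$ and $nh^{-1}v^p\asymp\tau^2$. In particular,

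$$\sum_{i,k}|y_{ik}|^p\le C_1\tau, \tag{A.4}$$

while $\sum|\theta_{ik}|^p\le C(\tau+W)$ and $v\le C\tau^{2/p}$.

Each $U_{ik}$ shares a bin with at most two others. Since $2p-2\ge p$,

$$\operatorname{Var}S_p\le C\Big\{\tau^2+v\Big(\sum|\theta_{ik}|^p\Big)^{2-2/p}\Big\}\le C\tau^{2/p}(\tau+W)^{2-2/p}.$$

Under $H_0$ we have $\mathrm ES_p\le C_1\tau$. By Chebyshev's inequality, a threshold $C_2\tau$ gives level $\eta/2$.

Under the alternative we use the inequality

$$(y+z)^p\ge2^{1-p}|z|^p-|y|^p.$$

For even $p$ it follows from convexity. For odd $p$ and $z\ge0$ it holds because $(y+z)^p-y^p$ is smallest at $y=-z/2$. Hence $\mathrm ES_p\ge2^{1-p}W-C_1\tau$.

Now $W/\tau\ge(\delta/\rho_p)^p$. When this ratio is large, Chebyshev's inequality bounds the probability of acceptance by $C(\tau/W)^{2/p}\le\eta/2$.

For Algorithm 2 we have $mh/\log m\to\infty$. The Poisson Chernoff bound and a union bound show that, with probability tending to one,

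$$\max_k\Big|\frac{X_{1,k+2}-X_{1k}}{mh}-\theta_{1k}\Big|\le C\Big(\frac{\log m}{mh}\Big)^{1/2}\le Ch^\alpha .$$

Finally, $\max_k|\theta_{1k}|$ is at most $2Lh^\alpha$ under $H_0$, and at least $\delta-2Lh^\alpha$ under $H_1(\delta)$. □

### A.3 Imitating a jump by continuous paths

In this section we work on one block of time, rescaled to $[0,1]$. Let

$$\mathbb B=\{f:\ f(0)=f(1)=0,\ |f(t)-f(s)|\le|t-s|^\alpha\}.$$

This set is convex and symmetric, and its members are bounded by 1.

Let $\xi$ be uniform on $(0,1)$. Let $\zeta=1$ under A1, and let $\zeta$ be an independent symmetric sign under A2. Define a random sawtooth and its moments by

$$R(t)=\zeta\{\mathbb 1(t\ge\xi)-t\},\qquad M_p=\mathrm E\,R^{\otimes p}\in L_2([0,1]^p).$$

For a function $A$ on $[0,1]^p$, let $|A|_{\mathbb B}$ be the infimum of $\sum_l|c_l|$ over all finite representations

$$A=\sum_lc_l\,f_{l1}\otimes\cdots\otimes f_{lp},\qquad f_{li}\in\mathbb B.$$

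**Lemma A.3** *For every $p\ge1$ and every real $N\ge0$ there is a decomposition $M_p=A_p+B_p$ with the following properties.*

*(a) With a constant $C_p$ that does not depend on $N$,*

$$\|B_p\|\le C_p2^{-(1+1/p)N/2},\qquad|A_p|_{\mathbb B}\le\begin{cases}C_p2^{(\alpha-1/p)N},&p\alpha>1,\\C_p(N+1),&p\alpha\le1.\end{cases}$$

*(b) For $0<\nu<1/2$ and $\Gamma_\nu=(1-2^{-\nu})^{-1}$,*

$$\|B_p\|\le\Gamma_\nu^p\,2^{-(1/2-\nu)N},\qquad|A_p|_{\mathbb B}\le\Gamma_\nu^p\,2^{(\alpha+\nu)N}.$$

*(c) Under A2, $A_p=B_p=0$ for odd $p$.*

*Proof.* A dyadic interval $I$ has level $j$ if $|I|=2^{-j}$. Let $\Lambda_I$ be the tent of height $1/2$ on $I$, so that $\|\Lambda_I\|^2\le|I|$. Let $I_j(\xi)$ be the interval of level $j$ that contains $\xi$. Put $s_j(\xi)=1$ if $\xi$ is in its left half, and $s_j(\xi)=-1$ otherwise.

Successive linear interpolation of the step on the dyadic grids gives the Faber–Schauder expansion

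$$\mathbb 1(t\ge\xi)-t=\sum_{j\ge0}s_j(\xi)\Lambda_{I_j(\xi)}(t). \tag{A.5}$$

The series converges absolutely in $L_2$, uniformly in $\xi$.

For $\mathbf j=(j_1,\dots,j_p)$, write $|\mathbf j|=\sum j_i$ and $j^*=\max j_i$. Let $I[j]$ denote the ancestor of $I$ at level $j$. Multiplying out (A.5) gives $M_p=\sum_{\mathbf j}M_{\mathbf j}$, where

$$M_{\mathbf j}=2^{-j^*}\sum_{I\text{ of level }j^*}c_I\,\Lambda_{I[j_1]}\otimes\cdots\otimes\Lambda_{I[j_p]},\qquad c_I=\mathrm E\zeta^p\;\mathrm E\Big(\prod_is_{j_i}(\xi)\,\Big|\,\xi\in I\Big).$$

We claim that

$$\|M_{\mathbf j}\|\le2^{-(|\mathbf j|+j^*)/2},\qquad|M_{\mathbf j}|_{\mathbb B}\le2^{\alpha|\mathbf j|-j^*}. \tag{A.6}$$

The first bound holds because $|c_I|\le1$ and the $2^{j^*}$ summands have disjoint supports.

For the second bound we may assume $j_1\le\dots\le j_p$. Take independent symmetric signs $\chi_{i,I}$, for $1\le i<p$ and $I$ of level $j_i$. Put $\chi_{p,I}=c_I$ and

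$$g_i=\sum_{I\text{ of level }j_i}\chi_{i-1,I[j_{i-1}]}\;\chi_{i,I}\;\Lambda_I,$$

where the first factor is omitted for $i=1$. In $\mathrm E(g_1\otimes\cdots\otimes g_p)$, the term indexed by $(I_1,\dots,I_p)$ survives only if $I_i=I_{i+1}[j_i]$ for every $i<p$. Therefore

$$M_{\mathbf j}=2^{-j^*}\,\mathrm E(g_1\otimes\cdots\otimes g_p).$$

Moreover, $|g_i(t)-g_i(s)|\le\min(1,2^{j_i}|t-s|)$, so $2^{-\alpha j_i}g_i\in\mathbb B$. This proves (A.6).

Now let $A_p=\sum_{|\mathbf j|<N}M_{\mathbf j}$ and $B_p=M_p-A_p$. Put $r=pj^*-|\mathbf j|\ge0$. The two bounds in (A.6) equal

$$2^{-(1+1/p)|\mathbf j|/2}\,2^{-r/(2p)}\qquad\text{and}\qquad2^{(\alpha-1/p)|\mathbf j|}\,2^{-r/p}.$$

At most $(r+1)^p$ vectors have given values of $|\mathbf j|$ and $r$. Summing first over $r$ and then over $|\mathbf j|$ gives (a).

For (b), drop $j^*$ from (A.6) and use $\sum_{\mathbf j}2^{-\nu|\mathbf j|}=\Gamma_\nu^p$. Part (c) holds because then $\mathrm E\zeta^p=0$. □

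For a law $\pi$ on functions bounded by 2, write $\pi^{(k)}=\int f^{\otimes k}\,d\pi(f)$. For $\sigma>0$ define

$$d_\sigma^2(\pi,\pi')=\sum_{k\ge1}\frac{\sigma^k}{k!}\,\|\pi^{(k)}-\pi'^{(k)}\|^2,\qquad t_k=\Big\{\frac{(4\sigma)^k}{k!}\Big\}^{1/2}.$$

Note that $\sum_{k\ge p}t_k^2\le e^{4\sigma}t_p^2$. If $Q$ is a law on $\mathbb B$, let $Q_R$ be the law of $f+R$, where $f\sim Q$ is independent of $R$.

**Lemma A.4** *Let $0<\varepsilon<1$, and let $D\ge1$ be an integer. Suppose that $M_p=A_p+B_p$ for $p\le D$, and that*

$$\varepsilon\,17^D\sum_{p\le D}|A_p|_{\mathbb B}\le1. \tag{A.7}$$

*Then there are finitely supported probability laws $Q,Q'$ on $\mathbb B$ such that*

$$d_\sigma\big((1-\varepsilon)Q+\varepsilon Q_R,\ Q'\big)\le e^{2\sigma}\Big(\varepsilon\sum_{p\le D}t_p\|B_p\|+3t_{D+1}\Big). \tag{A.8}$$

*Proof.* Let $\Phi(f)=(\sigma^{k/2}f^{\otimes k}/\sqrt{k!})_{1\le k\le D}$. This is a vector in the Hilbert sum of the spaces of symmetric square integrable functions of $1,\dots,D$ variables. Let $\mathcal C$ be the convex hull of the vectors

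$$(1-\varepsilon)\Phi(f)+\varepsilon\,\mathrm E\Phi(f+R)-\Phi(g),\qquad f,g\in\mathbb B,$$

and let $d_0$ be its distance from the origin. We show that

$$d_0\le\varepsilon e^{2\sigma}\sum_{p\le D}t_p\|B_p\|. \tag{A.9}$$

Suppose $d_0>0$. Projecting the origin on the closure of $\mathcal C$ gives a unit vector $u=(u_k)$ whose inner product with every member of $\mathcal C$ is at least $d_0$. Put

$$F(f)=\langle u,\Phi(f)\rangle=\sum_{k=1}^D\langle F_k,f^{\otimes k}\rangle,\qquad F_k=\frac{\sigma^{k/2}u_k}{\sqrt{k!}},$$

and let $\omega=\sup_{\mathbb B}F-\inf_{\mathbb B}F$, which is finite. For all $f,g\in\mathbb B$,

$$d_0+F(g)-F(f)\le\varepsilon\{\mathrm EF(f+R)-F(f)\}.$$

Take the supremum over $f$ and $g$, and expand the right side using the symmetry of $F_k$. This gives

$$d_0+\omega\le\varepsilon\sup_{f\in\mathbb B}\sum_{p=1}^D\sum_{k=p}^D\binom kp\big|\langle F_k,\ f^{\otimes(k-p)}\otimes(A_p+B_p)\rangle\big|. \tag{A.10}$$

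We next show that the terms involving $A_p$ contribute at most $\omega$. For $f\in\mathbb B$, the polynomial $x\mapsto F(xf)$ has degree at most $D$. It is bounded by $\omega$ on $[-1,1]$, since $F(0)=0$. By Bernstein's inequality for the growth of polynomials, it is then bounded by $(1+\sqrt2)^D\omega$ on the complex unit circle. Cauchy's formula gives $|\langle F_k,f^{\otimes k}\rangle|\le3^D\omega$.

For $f_1,\dots,f_k\in\mathbb B$ and independent symmetric signs $\chi_i$, the polarization identity reads

$$\langle F_k,f_1\otimes\cdots\otimes f_k\rangle=\frac{k^k}{k!}\,\mathrm E\Big\{\chi_1\cdots\chi_k\,\Big\langle F_k,\Big(\frac1k\sum_i\chi_if_i\Big)^{\otimes k}\Big\rangle\Big\}.$$

Its absolute value is thus at most $(3e)^D\omega$. Also, $\sum_{k=p}^D\binom kp=\binom{D+1}{p+1}\le2^D$ and $6e<17$. By (A.7), the terms of (A.10) that involve $A_p$ contribute at most $\omega$, which cancels the $\omega$ on the left.

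For the remaining terms, use $\|f\|\le1$, $\binom kp\le2^k$ and the Cauchy–Schwarz inequality:

$$\sum_{k=p}^D\binom kp\|F_k\|\,\|B_p\|\le\|B_p\|\sum_{k=p}^Dt_k\|u_k\|\le e^{2\sigma}t_p\|B_p\|.$$

This proves (A.9).

Choose a point of $\mathcal C$ with norm at most $d_0+e^{2\sigma}t_{D+1}$. It defines finitely supported laws $Q,Q'$, and its squared norm is the part of $d_\sigma^2$ with $k\le D$. The part with $k>D$ is at most

$$\sum_{k>D}\frac{\sigma^k(2\cdot2^k)^2}{k!}\le4e^{4\sigma}t_{D+1}^2.$$

Hence (A.8) holds. □

### A.4 The lower bound

We first relate $d_\sigma$ to the spikes. Let an interval of length $w$ carry a Poisson process with intensity $m(\lambda^\circ+\delta f)\ge0$. Here $\lambda^\circ\ge a$ is fixed, and $f$ is a function on $[0,1]$, rescaled to the interval, with $|f|\le2$. Let $q_f$ be the likelihood ratio with respect to $f=0$, and let $\mathrm E^\circ$ denote expectation under $f=0$.

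The Poisson exponential formula gives, in rescaled time,

$$\mathrm E^\circ q_fq_g=\exp\Big(mw\delta^2\int_0^1fg/\lambda^\circ\Big).$$

Put $q_\pi=\int q_f\,d\pi(f)$ and $\sigma=mw\delta^2/a$. Expanding the exponential yields

$$\mathrm E^\circ(q_\pi-q_{\pi'})^2\le d_\sigma^2(\pi,\pi'),\qquad\mathrm E^\circ q_\pi^2\le e^{4\sigma}. \tag{A.11}$$

For the rest of this section let $L_0=\min(L,b-a)/2$, and set

$$\lambda^\circ(t)=\frac{a+b}2+L_0\Big(t-\frac12\Big),\qquad w=\Big(\frac{3\delta}{L_0}\Big)^{1/\alpha},\qquad K=\Big\lfloor\frac1{2w}\Big\rfloor .$$

**Lemma A.5** *For every integer $J\ge1$ there is $\Theta\ge1$, depending only on $J$, with the following property. Suppose $\delta\le(b-a)/8$ and $K>2\Theta$, and put $\varepsilon=2\Theta/K$. Let $Q,Q'$ be finitely supported laws on $\mathbb B$, and let $d=d_\sigma((1-\varepsilon)Q+\varepsilon Q_R,Q')$. Then*

$$1-\mathcal R(\delta)\le(2nK)^{1/2}d+n\Big\{\sum_{r>J}\Big(\frac{8\Theta^2e^{4\sigma}}K\Big)^r\Big\}^{1/2}. \tag{A.12}$$

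*Proof.* Place $K$ adjacent blocks of length $w$ in $[1/4,3/4]$. The rate will be $\lambda^\circ$ outside the blocks and $\lambda^\circ+\delta f_l$ on block $l$, with $|f_l|\le2$. It then lies in $[a,b]$.

If all the $f_l$ belong to $\mathbb B$, the perturbation of $\lambda^\circ$ vanishes at the ends of every block, so its Hölder constant is at most $2\delta w^{-\alpha}$. Adding $R$ in one block adds a jump of size $\delta\zeta$, together with a continuous function whose Hölder constant is $\delta w^{-\alpha}$. In both cases the continuous part of the rate has Hölder constant at most $L_0+3\delta w^{-\alpha}=2L_0\le L$.

*The two laws.* Let $O$ be the point mass at the zero function. Define

$$\pi_0=\frac{O+(1-\varepsilon)Q}{2-\varepsilon},\qquad\pi_1=\frac{O+Q'}2,\qquad\pi_x=(1-x)\pi_0+x\pi_1\quad(0\le x\le1).$$

Each $\pi_x$ is a law on $\mathbb B$ with mass at least $1/2$ at zero. Hence $q_{\pi_x}\ge1/2$.

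Let $G_1$ be the uniform law on $\{0,1/J,\dots,1\}$, with moments $\mu_r$. Let $G_0$ be the signed measure on the same points with total mass one and

$$\int x^r\,dG_0(x)=\mu_r+r\Big(\frac{\mu_{r-1}}\Theta-\frac{\mu_r}K\Big),\qquad1\le r\le J. \tag{A.13}$$

These moments differ from those of $G_1$ by at most $J/\Theta$. The Vandermonde matrix of the grid is invertible and depends only on $J$. So $G_0$ is a probability law once $\Theta$ is large enough.

The trials are generated independently, as follows.

- Under the null, draw $x\sim G_0$, and then draw $f_1,\dots,f_K$ independently from $\pi_x$.
- Under the alternative, draw $x\sim G_1$ and choose one block uniformly. Use $Q_R$ in that block and $\pi_x$ in the others, independently.

These laws satisfy $H_0$ and $H_1(\delta)$, respectively. Thus $1-\mathcal R(\delta)$ is at most the total variation distance between the two resulting laws of the data.

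*Replacing the imitation by true jumps.* In both constructions, replace $\pi_x$ by

$$\tilde\pi_x=(1-x\Theta/K)\,\pi_0+(x\Theta/K)\,Q_R.$$

Direct substitution gives

$$\tilde\pi_x-\pi_x=\frac x2\{(1-\varepsilon)Q+\varepsilon Q_R-Q'\}.$$

By (A.11), the squared Hellinger distance in one block satisfies

$$\mathrm E^\circ\big(q_{\tilde\pi_x}^{1/2}-q_{\pi_x}^{1/2}\big)^2\le2\,\mathrm E^\circ(q_{\tilde\pi_x}-q_{\pi_x})^2\le d^2/2.$$

The squared Hellinger distance is subadditive over products and convex under mixing. The replacement therefore moves each law of the $n$ trials by at most $(nKd^2/2)^{1/2}$ in total variation. This accounts for the first term in (A.12).

*Comparing the modified laws.* In each modified law, a random set $\mathcal S$ of blocks uses $Q_R$ and the other blocks use $\pi_0$. For a fixed set $\mathcal A$ of $r$ blocks,

$$P(\mathcal A\subseteq\mathcal S)=\begin{cases}(\Theta/K)^r\int x^r\,dG_0(x)&\text{for the null},\\[1mm](1-r/K)(\Theta/K)^r\mu_r+(r/K)(\Theta/K)^{r-1}\mu_{r-1}&\text{for the alternative}.\end{cases}$$

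By (A.13) these agree for $r\le J$. For every $r$, both lie in $[0,(2\Theta/K)^r]$.

Take as reference the law of a trial in which all blocks use $\pi_0$, and let $V_l=q_{Q_R}/q_{\pi_0}-1$ in block $l$. Under the reference law the $V_l$ are independent and have mean zero. By (A.11), $\mathrm EV_l^2\le2e^{4\sigma}$.

The density of each modified law is the average over $\mathcal S$ of $\prod_{l\in\mathcal S}(1+V_l)$, which equals

$$\sum_{\mathcal A}P(\mathcal A\subseteq\mathcal S)\prod_{l\in\mathcal A}V_l .$$

The products are orthogonal. So the squared $L_2$ distance between the two densities is at most

$$\sum_{r>J}K^r(2\Theta/K)^{2r}(2e^{4\sigma})^r.$$

Total variation is bounded by the $L_2$ distance and is subadditive over trials. This gives the second term in (A.12). □

*Proof of Theorem A.1.* The upper bound follows from Proposition A.2, since in case (i) only the finitely many orders $p\le1/c_0$ are needed.

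For the lower bound let $\delta=c\rho$ with $c\le1$. Then

$$K\asymp\delta^{-1/\alpha},\qquad\sigma\asymp m\delta^{2+1/\alpha},$$

with constants that do not depend on $c$. We make the right side of (A.12) small.

*Case (i).* By (A.3) there are positive constants $c_3,C_3$, not depending on $c$, such that eventually

$$n^{c_3}\le K\le n^{C_3},\qquad\sigma\le n^{-c_3}.$$

Fix $J$ so that $nK^{-(J+1)/2}\to0$. This fixes $\Theta$, and the second term of (A.12) tends to zero. Next fix $D$ so that $nK\sigma^{D+1}\to0$.

For each $p\le D$, apply Lemma A.3(a) with $N$ chosen so that its bound on $|A_p|_{\mathbb B}$ equals $K/(2\Theta D\,17^D)$. Then (A.7) holds. There are three possibilities.

- If $p\alpha\le1$, then $N\asymp K$, and $\|B_p\|$ is smaller than any power of $1/n$.
- If $p$ is odd and A2 is assumed, then $B_p=0$.
- Otherwise $p\in\mathcal P$ and $2^{(\alpha-1/p)N}\asymp K$, so that $\|B_p\|^2\le CK^{-(p+1)/(p\alpha-1)}=CK^{1-e_p}$.

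Take $Q,Q'$ from Lemma A.4. Using (A.1), we obtain

$$nKd^2\le C\sum_{p\in\mathcal P,\ p\le D}n\sigma^pK^{-e_p}+o(1)\le C\sum_{p\in\mathcal P,\ p\le D}nm^p\delta^{\kappa_p}+o(1).$$

Since $\delta\le c\rho_p$, each term of the last sum is at most $c^{\kappa_p}$. The constant $C$ does not depend on $c$. Hence the right side of (A.12) is eventually below $\eta$ if $c$ is small enough.

*Case (ii).* Now $\log K\sim(2\alpha+1)^{-1}\log m$, and eventually $\sigma\le Cc^{2+1/\alpha}\log K$. For $0<\nu<1/2$ put

$$\beta_\nu=1+\frac{(1-2\nu)(1-\nu)}{\alpha+\nu}-4\nu .$$

As $\nu\to0$ this tends to $1+1/\alpha$, which exceeds $(2\alpha+1)\gamma$. So we can fix $\nu$ with $nK^{-\beta_\nu}\to0$.

Take $c$ so small that eventually $e^{4\sigma}\le K^\nu$. Fix $J$ with $nK^{-(1-\nu)(J+1)/2}\to0$. The second term of (A.12) then tends to zero.

Let $D=\lfloor c_4\log K\rfloor$, where $0<c_4<\nu/\log(17\Gamma_\nu)$. Eventually

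$$2\Theta D(17\Gamma_\nu)^D\le K^\nu.$$

Apply Lemma A.3(b) to every $p\le D$, with $2^{(\alpha+\nu)N}=K^{1-\nu}$. Then (A.7) holds, and

$$\varepsilon\sum_{p\le D}\|B_p\|\le K^{\nu-1}\,K^{-(1/2-\nu)(1-\nu)/(\alpha+\nu)}.$$

Since $t_p\le e^{2\sigma}$, Lemma A.4 gives

$$nKd^2\le2nK^{-\beta_\nu}+18\,nK^{1+\nu}t_{D+1}^2 .$$

Finally, for small $c$,

$$t_{D+1}^2\le\Big(\frac{4e\sigma}{D+1}\Big)^{D+1}\le\big(Cc^{2+1/\alpha}/c_4\big)^{c_4\log K}.$$

By decreasing $c$ we make this at most $K^{-1-\nu-\beta_\nu}$. Then $nKd^2\to0$, and $\mathcal R(c\rho)\to1$. □

**Corollary A.6**

1. *If $\alpha=1$ and A1 holds, Theorem A.1 remains true when both hypotheses are restricted to nondecreasing rates.*
2. *Case (i) remains true if the Hölder condition on the continuous part $Y$ of the rate is replaced, in both hypotheses, by $\mathrm E|Y(t)-Y(s)|^k\le L_k^k|t-s|^{k\alpha}$ for all integers $k\ge1$. Here the $L_k\ge L$ are given, and $C$ may depend on them.*
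3. *If $m\to\infty$ and $\log n/\log m\to\gamma^*$, then for every $\nu>0$,*
$$\mathcal R\big(m^{-\alpha/(2\alpha+1)+\nu}\big)\to0,\qquad\mathcal R\big(m^{-\alpha/(2\alpha+1)-\nu}\big)\to1.$$
4. *Let $\alpha=1/2$, and let $T$ be uniform on $[1/4,3/4]$. For small $\delta$, some rate satisfying $H_0$ has the same mean and covariance functions as $(a+b)/2+\delta\,\mathbb 1(t\ge T)$.*

*Proof.* 1. In Lemma A.5 the baseline has slope $L_0$, the continuous perturbation has Lipschitz constant at most $L_0$, and the jump is upward. All the rates used there are thus nondecreasing.

2. Enlarging the hypotheses preserves the lower bound. The analysis of Algorithm 1 used the Hölder condition only through (A.4). By Jensen's and Markov's inequalities, (A.4) now holds with probability as close to one as we wish when $C_1$ is large.

3. The risk is nonincreasing in $n$. For the first limit use one trial. For the second, increase $n$ to $\lceil m^\gamma\rceil$, with $\gamma$ slightly above $\gamma^*$. By (A.1) and (A.2), $\rho^{2+1/\alpha}\ge\frac12m^{-1-(\gamma-\gamma^*)}$ for this design. Now apply case (i).

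4. Rescale $[1/4,3/4]$ to $[0,1]$. In (A.5), the sign $s_j(\xi)$ has mean zero given $I_j(\xi)$. So the series has mean zero and covariance $\sum_I|I|\,\Lambda_I\otimes\Lambda_I$. The same is true of $\sum_I\chi_I|I|^{1/2}\Lambda_I$, where the $\chi_I$ are independent symmetric signs. The increments of this second series are at most
$$\sum_j2^{-j/2}\min(1,2^j|t-s|)\le C|t-s|^{1/2}.$$
Substituting it for the first series gives the required rate. □

By the Burkholder–Davis–Gundy inequality, Itô processes with bounded drift and volatility satisfy the condition of part 2 with $\alpha=1/2$. This justifies the statement about diffusions in Section 3.3.2.

### A.5 Testing the pure step model

Let $m$ and $0<\Delta\le b-a$ be fixed. In this section every rate is monotone, equals $\lambda^-$ on $[0,1/4)$, and equals $\lambda^+$ on $[3/4,1]$. The levels $\lambda^\pm\in[a,b]$ are unknown and may vary between trials, subject to $|\lambda^+-\lambda^-|\ge\Delta$.

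Under the step hypothesis the rate moves from $\lambda^-$ to $\lambda^+$ in one jump. Under the ramp hypothesis it is Lipschitz with constant $|\lambda^+-\lambda^-|/\ell$, where $0<\ell\le1/2$, so that the transition lasts at least $\ell$.

**Theorem A.7** *The minimax sum of errors for these two hypotheses tends to $0$ if $n\ell^3\to\infty$, and to $1$ if $n\ell^3\to0$.*

*Proof.* Divide $[1/4,3/4]$ into $\lceil4/\ell\rceil$ equal bins, of length $h\le\ell/8$. In one trial, let $\hat\lambda_k$ be the empirical rate per cell in bin $k$, and let $\hat\lambda^\pm$ be the empirical rates per cell in the two outer quarters. Put

$$S=\sum_k(\hat\lambda_k-\hat\lambda^-)(\hat\lambda^+-\hat\lambda_{k+1}).$$

Given the rate, the two factors of each term are independent. Hence

$$\mathrm E(S\mid\lambda)=\sum_k(\bar\lambda_k-\lambda^-)(\lambda^+-\bar\lambda_{k+1}),$$

where $\bar\lambda_k$ is the average rate in bin $k$.

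For a step, every term is zero. For a ramp, every term is nonnegative. Moreover, a pair of adjacent bins that contains the time of half the change contributes at least $\Delta^2/16$.

Given the rate, $\sum_k\hat\lambda_k\hat\lambda_{k+1}$ is a sum of $O(h^{-1})$ one-dependent terms, each with second moment $O(h^{-2})$. The rest of $S$ has second moment $O(h^{-2})$. Thus $\operatorname{Var}(S\mid\lambda)=O(\ell^{-3})$. Reject the step hypothesis when the average of $S$ over the trials exceeds $\Delta^2/32$. By Chebyshev's inequality both errors are $O(1/(n\ell^3))$.

For the converse, take $\lambda=a+\Delta f$, and divide $[1/4,3/4]$ into $K=\lfloor1/(2\ell)\rfloor$ equal blocks. Let $T$ be uniform on $[1/4,3/4]$. Under the first law, $f(t)=\mathbb 1(t\ge T)$. Under the second, $f$ rises linearly from 0 to 1 across the block that contains $T$.

Given that block, the two versions of $f$ agree outside it and have the same mean inside it. Their $k$-th moment functions therefore differ only where two arguments fall in the same block. This set has measure at most $k^2/K$, and on it the difference is at most $k/K$.

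Apply (A.11) on the whole window, with $\lambda^\circ=a$ and $\sigma=m\Delta^2/a$. Both likelihood ratios are at least $e^{-m\Delta}$. So the squared Hellinger distance for one trial is at most

$$e^{m\Delta}K^{-3}\sum_{k\ge1}\frac{\sigma^kk^4}{k!}=O(\ell^3).$$

For $n$ trials it is $O(n\ell^3)$, which tends to zero. □
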